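# THE SIZE OF SEARCH TREES FOR SPARSE APPROXIMATION OVER QUASI-INCOHERENT DICTIONARIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines, up to a constant factor in the exponent, how large a search tree must be to solve the sparse approximation problem without scanning the dictionary. Consider $N$ atoms whose Babel function satisfies $\mu_1(m)\le\delta$, with $\delta$ below and bounded away from $\frac12$, and let $1/N\le\varepsilon\le1$. A randomized tree with $N^{O(m(\varepsilon+\delta)/\varepsilon^2)}$ leaves finds, for any signal in $\mathbb R^d$, an $m$-term approximation whose error is within a factor $1+\varepsilon$ of optimal. It uses $d\cdot\mathrm{poly}(m,\log N,1/\varepsilon)$ arithmetic operations. For arbitrary dictionaries the exponent becomes $m^2+m/\varepsilon^2$. When $N$ exceeds a fixed power of $m/(\varepsilon\delta)$, both exponents are optimal for small collections of shallow trees with tests of limited VC dimension, even if the trees only have to produce a shortlist of atoms. The lower bounds need no complexity assumption.

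## 1. INTRODUCTION

Sparse approximation asks for a few elementary waveforms whose linear combination nearly reproduces a given signal. In many applications the waveforms are fixed while the signals keep arriving. It is then natural to organize the waveforms in advance, so that each signal can be handled without examining most of them. This paper measures the storage that such an organization takes.

A *dictionary* is a collection of at most $N$ unit vectors $\varphi_\lambda\in\mathbb R^d$, called *atoms*. For a set $\Lambda$ of indices, let $V_\Lambda$ be the span of the corresponding atoms, and let $Q_\Lambda$ be the orthogonal projector onto $V_\Lambda^\perp$. The optimal $m$-term error of a signal $x$ is

$$\sigma(x)=\min_{|\Lambda|\le m}\|Q_\Lambda x\|,$$

where the norm is Euclidean. We call $\Lambda$ a *$(1+\varepsilon)$-optimal support* if $|\Lambda|\le m$ and $\|Q_\Lambda x\|\le(1+\varepsilon)\sigma(x)$. No extra atoms and no additive error are allowed.

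Finding an optimal support is NP-hard in general [2], so provable algorithms usually restrict the inner products between atoms. The *coherence* is the largest absolute inner product between distinct atoms. The *Babel function* $\mu_1(m)$ is the largest sum of absolute inner products between one atom and at most $m$ others. Building on [3], Tropp, Gilbert, Muthukrishnan and Strauss [1] gave a two-phase greedy pursuit with approximation ratio

$$\sqrt{1+2m\delta/(1-2\delta)^2}\qquad\text{when }\mu_1(m)\le\delta<\tfrac12 .$$

They proposed replacing each scan of the dictionary by an approximate nearest-neighbor query, and they deferred the analysis. The cost of that proposal is not obvious. The standard structures with polylogarithmic query time [4, 5] have polynomial size, but the degree of the polynomial grows with the required precision, and the precision depends on $m$.

Some results are available for arbitrary dictionaries. Har-Peled, Indyk and Mahabadi [6] obtain ratio $1+\varepsilon$ with about $N^{m-1}$ nearest-neighbor queries. As they observe, Magen's structure for flats [7] gives polylogarithmic query time with storage $2^{(m\log N)^{O(1)}}$. Polynomial storage is known for nearest-line search [8] and for flats in a fixed ambient dimension [9]. Lower bounds for nearest-neighbor search among points, in the cell-probe and decision-tree models, appear in [10, 11, 12]. We know of no matching bounds for $m$-term approximation.

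This article supplies them for search trees. Over quasi-incoherent dictionaries, a new two-phase pursuit attains ratio $1+\varepsilon$, and the exponent of its size has the optimal joint dependence on $m$, $\varepsilon$ and the Babel function. Over arbitrary dictionaries, size $N^{\Omega(m^2)}$ is necessary, although there are only about $N^m$ supports. At fixed accuracy, therefore, quasi-incoherence reduces the exponent from quadratic to linear in $m$.

## 2. ALGORITHM AND ANALYSIS

### 2.1. Overall results

A *search tree* is a finite binary tree. Each internal node asks whether the signal belongs to some set, called a *test*, and each leaf holds a list of atoms. An *index* is a random collection of search trees, which may depend on the dictionary in any way. Its *size* is the largest number of leaves in one tree.

A signal is sent down every tree, and the union of the lists it reaches is its *shortlist*. The index has *ratio* $1+\varepsilon$ if, for each signal, the shortlist contains a $(1+\varepsilon)$-optimal support with probability at least $2/3$.

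For the lower bounds, fix any class of tests on $\mathbb R^d$ with VC dimension at most

$$W=N^{1/20}.$$

The class may be random, but it must be independent of the dictionary. An index is *fast* if it uses only these tests and if the number of trees, their depths and the lengths of their lists are all at most $W$. Computation on the shortlist is free. In particular, a fast index does not need a separate leaf for each possible answer.

Throughout, $N\ge2$, $1\le m\le N$ and $1/N\le\varepsilon\le N$. We write $\bar\varepsilon=\min(\varepsilon,1)$, and $C$ denotes a sufficiently large absolute constant.

**Theorem 1** *Fix $\delta_0<\frac12$, let $0<\delta\le\delta_0$, and put*

$$\chi=m\left(1+\frac1\varepsilon+\frac{\delta}{\varepsilon^2}\right).$$

*(a) Every dictionary with $\mu_1(m)\le\delta$ has a single random search tree with $N^{O(\chi)}$ leaves such that, for each signal, the list reached is a $(1+\varepsilon)$-optimal support with probability at least $0.99$. A query takes $O(d\,(m^2\log^2N+m\varepsilon^{-2}\log N))$ arithmetic operations. The constants depend only on $\delta_0$.*

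*(b) Suppose that $N\ge(m/\bar\varepsilon\delta)^C$. In some dimension $d=O((m/\bar\varepsilon\delta)^2\log N)$, for every class of tests as above, there is a dictionary of coherence at most $\delta/m$ for which every fast index of ratio $1+\varepsilon$ has size $N^{\Omega(\chi)}$.*

Coherence at most $\delta/m$ implies $\mu_1(m)\le\delta$, so the two parts concern the same class of dictionaries.

For $\varepsilon\le 1$ the theorem exhibits two regimes. When $\delta\le\varepsilon$, the exponent is of order $m/\varepsilon$. This is the rate familiar from sparse recovery in an orthonormal basis [13, 14]. When $\delta>\varepsilon$, correlations between atoms raise it to $m\delta/\varepsilon^2$.

For general dictionaries, we have the following.

**Theorem 2** *Put $\chi'=m^2+m/\varepsilon^2$.*

*(a) Every dictionary has a single random search tree with $N^{O(\chi')}$ leaves such that, for each signal, the list reached is a $(1+\varepsilon)$-optimal support with probability at least $0.99$. A query takes $d\cdot\mathrm{poly}(m,\log N,1/\varepsilon)$ arithmetic operations.*

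*(b) Suppose that $N\ge(4m/\bar\varepsilon)^C$. In some dimension $d=O((m/\bar\varepsilon)^2\log N)$, for every class of tests as above, there is a dictionary for which every fast index of ratio $1+\varepsilon$ has size $N^{\Omega(\chi')}$.*

Our trees test only inequalities of the form

$$\langle g,x\rangle\ge c\,\|Qx\|,\tag{1}$$

with $Q$ an orthogonal projector, or conjunctions of $\mathrm{poly}(m)$ such inequalities. Each inequality is a Boolean combination of linear and quadratic conditions, so these tests form a class of VC dimension $d^2\,\mathrm{poly}(m)$. For large $N$, the trees in the upper bounds are therefore fast in the dimensions where the lower bounds are proved.

In proving the upper bounds we may assume that $\varepsilon\le1$ and that there are at least $m$ atoms. Since $N$ may be replaced by a fixed power of itself, we also assume that it exceeds any required constant. When trees are composed, each subtree uses fresh randomness.

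### 2.2. Structural lemmas

The first lemma adapts the Geršgorin argument of [1] to projected atoms.

**Lemma 3** *Suppose that $\mu_1(m)\le\delta$ and $|\Lambda|\le m$. Let $\Psi$ have columns $\psi_\lambda=Q_\Lambda\varphi_\lambda$ for $\lambda\notin\Lambda$. If $h$ has at most $2(m-|\Lambda|)$ nonzero entries, then*

$$(1-2\delta)\|h\|^2\le\|\Psi h\|^2\le(1+2\delta)\|h\|^2.\tag{2}$$

*Moreover, for every set $\Gamma$ of atoms and every vector $\xi$,*

$$\sum_{\lambda\in\Gamma}\langle\xi,\varphi_\lambda\rangle^2\le\left(1+\delta+\delta|\Gamma|/m\right)\|\xi\|^2.\tag{3}$$

*Proof.* In the Gram matrix of $k$ atoms, the off-diagonal entries of a row have absolute sum at most $\lceil k/m\rceil\delta$. Hence every eigenvalue is within that distance of $1$, which gives (3).

The vector $\Psi h$ equals $\sum h_\lambda\varphi_\lambda$ plus a combination of the atoms in $\Lambda$. At most $2m$ atoms take part, so the lower bound in (2) follows. The upper bound follows because $Q_\Lambda$ is a contraction. □

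The next three lemmas put known techniques into the form of trees. We include proofs because the number of leaves matters. The first combines random projection [5] with a quadtree, as in approximate Voronoi diagrams [15].

**Lemma 4** *Let $\mathcal P\subset\mathbb R^d$ be a nonempty set of at most $M$ points, where $M\ge2$. There is a random tree with $M^{O(1)}$ leaves, depth $O(\log^2M)$ and tests $\langle g,u\rangle\ge c$ with the following property. For each unit vector $u$, with probability at least $1-M^{-3}$, it returns $q\in\mathcal P$ such that*

$$\|u-q\|\le8\operatorname{dist}(u,\mathcal P)+1/M.$$

*Proof.* Let $\Omega$ be a normalized Gaussian matrix with $t=O(\log M)$ rows. With the stated probability, it preserves the lengths of $u$ and of every $u-q$ within a factor of two. In that case $\Omega u\in[-2,2]^t$.

Subdivide this cube recursively, using $t$ tests to halve all sides. Stop at a cube $K$ when $\operatorname{diam}K\le1/(2M)$ or $\operatorname{dist}(K,\Omega\mathcal P)\ge\operatorname{diam}K$. Return the point $q$ whose image is nearest to the center of $K$. Then

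$$\|\Omega u-\Omega q\|\le\operatorname{dist}(\Omega u,\Omega\mathcal P)+\operatorname{diam}K\le2\operatorname{dist}(\Omega u,\Omega\mathcal P)+\frac1{2M},$$

and the error bound follows.

A subdivided cube of side $a$ lies in a ball of radius $2a\sqrt t$ about a point of $\Omega\mathcal P$. That ball has volume $2^{O(t)}a^t$. So each of the $O(\log M)$ levels contains at most $M2^{O(t)}$ cubes. □

The second uses signs of random projections [16].

**Lemma 5** *Fix at most $M$ unit vectors $a_i$, where $M\ge 2$, a point $q$, a scale $r>0$ and $0<\eta<1$. There is a random tree of depth $O(\eta^{-2}\log M)$, with tests $\langle g,u\rangle\ge c$, with the following property. If $u$ is a unit vector and $\xi=(u-q)/r$ has norm at most one, then with probability at least $1-M^{-3}$ the leaf determines every $\langle\xi,a_i\rangle$ to within $\eta$.*

*Proof.* On the unit sphere, $\|u-q\|^2$ is an affine function of $u$. Thus binary search with the permitted tests determines $\|\xi\|$ to within $\eta/2$.

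Next, test the signs of $\langle g,\xi\rangle$ for $O(\eta^{-2}\log M)$ independent Gaussian vectors $g$. If $\xi\neq0$, the signs of $\langle g,\xi\rangle$ and $\langle g,a_i\rangle$ differ with probability $\angle(\xi,a_i)/\pi$. By Hoeffding's inequality, the observed frequencies determine all these angles to within $\eta/2$. Multiply the estimated norm by the estimated cosines. □

The third is a version of Meiser's point location method [17, 18]. It is needed only for Theorem 2.

**Lemma 6** *Given $M$ linear forms on $\mathbb R^k$, where $k\ge2$, there is a tree with $(kM)^{O(k)}$ leaves and depth $\mathrm{poly}(k,\log M)$ such that, on each leaf, each form is either nonnegative throughout or nonpositive throughout. Every test is a conjunction of $\mathrm{poly}(k)$ linear inequalities.*

*Proof.* A form *crosses* a cone if it takes both positive and negative values there. Let $H$ be the set of forms whose sign is not yet settled. The sets of forms crossing a cone with at most $k$ generators have VC dimension $O(k^2\log k)$. By the $\varepsilon$-net theorem [19], there is $R\subset H$ of size $k^{O(1)}$ such that every such cone crossed by more than $|H|/k$ forms of $H$ is crossed by a form of $R$.

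Add the coordinate forms to $R$, and test whether each form of $R$ is nonnegative at the query $v$. By Sauer's lemma, at most $(|R|+1)^k$ outcomes can occur. Each outcome places $v$ in a pointed cone $P=\{v:a_i(v)\ge0\text{ for all }i\}$, where the $a_i$ are the forms of $R$ with suitable signs.

If $P\ne\{0\}$, fix a nonzero $g\in P$. Find an index $i$ that minimizes $t=a_i(v)/a_i(g)$ among those with $a_i(g)>0$. This takes at most $|R|$ conjunctive tests and has at most $|R|$ outcomes. Given $i$, the remainder $v-tg$ is linear in $v$, and it lies in the lower-dimensional face $P\cap\{a_i=0\}$. Repeat within that face.

After at most $k$ steps, $v$ lies in a known subcone of $P$ with at most $k$ generators. No form of $R$ crosses it, so all but $|H|/k$ forms of $H$ are now settled. This stage has $k^{O(k)}$ outcomes, and at most $1+\log_kM$ stages are needed. □

### 2.3. Analysis of two-phase pursuit

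We prove Theorem 1(a). As in [1], the first phase selects only optimal atoms. Selecting them one at a time, at a cost of $N^{O(m)}$ branches each, would produce $N^{O(m^2)}$ leaves. Instead we select them in groups and charge the branching to the optimal coefficients.

Put $\beta=1-2\delta_0$ and $\tau=N^{-3}$. Fix an optimal support $\Lambda_{\rm opt}$ of size $m$, and write

$$x=\sum_{\lambda\in\Lambda_{\rm opt}}b_\lambda\varphi_\lambda+e,\qquad e\perp V_{\Lambda_{\rm opt}},\qquad\|e\|=\sigma(x).$$

**The first phase.** Start with $\Lambda=\emptyset$. At the beginning of a round, let $m'=m-|\Lambda|$ and $y=Q_\Lambda x$. If $m'=0$ or $y=0$, return $\Lambda$. Otherwise put $u=y/\|y\|$, and define $\Psi$ as in Lemma 3.

For $s\le m'$, let $\omega_s$ be the minimum of $\|u-\Psi z\|$ over $s$-sparse vectors $z$. By (2), a minimizer has norm at most $\beta^{-1/2}$. A fixed grid of $N^{O(s)}$ vectors, each $s$-sparse, therefore contains one with error at most $\omega_s+\tau^3/16$. Apply Lemma 4 to the image of this grid, taking $M\ge2\tau^{-3}$. We obtain a subtree with $N^{O(s)}$ leaves that finds an $s$-sparse $z$ with

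$$\|u-\Psi z\|\le8\omega_s+\tau^3.\tag{4}$$

Run this subtree for $s=1,2,4,\dots$, ending with $s=m'$. *Accept* the first $z$ for which $\|u-\Psi z\|\le\tau^2$. Add to $\Lambda$ every index with $|z_\lambda|\ge\tau$, and begin a new round. If nothing is accepted, pass $\Lambda$ and the last $z$ to the second phase.

**Lemma 7** *Suppose that every call satisfies (4). Then $\Lambda\subset\Lambda_{\rm opt}$ throughout, and the values of $s$ in all calls sum to at most $75m$. The first phase either returns an optimal support or ends with*

$$\tau^2<\|u-\Psi z\|\le9\omega,\qquad\text{where }\omega=\sigma(x)/\|y\|.\tag{5}$$

*Proof.* Assume that $\Lambda\subset\Lambda_{\rm opt}$ at the start of a round. Let $\tilde b$ have entries $b_\lambda/\|y\|$ on $\Lambda_{\rm opt}\setminus\Lambda$ and zeros elsewhere. Then

$$u=\Psi\tilde b+e/\|y\|$$

is an orthogonal decomposition, and $\omega_{m'}=\omega\le1$.

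Suppose that $z$ is accepted. Then $\omega\le\tau^2$, so $\|\Psi(z-\tilde b)\|\le2\tau^2$. By (2),

$$\|z-\tilde b\|\le2\tau^2/\sqrt\beta<\tau.$$

Every added index therefore belongs to $\Lambda_{\rm opt}$, and every remaining index has $|\tilde b_\lambda|\le2\tau$. The new residual satisfies

$$\|y_{\rm new}\|\le(2m\tau+\tau^2)\|y\|\le\tau^{1/2}\|y\|.\tag{6}$$

If nothing is accepted, the last call gives $\tau^2<\|u-\Psi z\|\le8\omega+\tau^3$, which implies (5). If the phase stops because $m'=0$ or $y=0$, then $\Lambda$ is optimal.

It remains to bound the cost. The values of $s$ in one round sum to at most three times the last one. A round with $\omega>\tau^3$ has $\sigma(x)\le\|y\|<\tau^{-3}\sigma(x)$. By (6) there are at most seven such rounds, and they contribute at most $21m$.

In any other round, call $\lambda$ *active* if $|\tilde b_\lambda|\ge\tau^3$, and let $k$ be the number of active indices. Keeping only the active entries of $\tilde b$ leaves error at most $(m+1)\tau^3$. Hence $k\ge1$, and (4) forces acceptance as soon as $s\ge k$. The round contributes at most $6k$.

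By (2), an active index satisfies

$$\tau^3\le|b_\lambda|/\|y\|\le\beta^{-1/2}\le\tau^{-1}.$$

In view of (6), each of the $m$ optimal indices is active in at most nine rounds. These rounds contribute at most $54m$ in total. □

We cut off any branch on which the values of $s$ would sum to more than $75m$. A call multiplies the number of branches by $N^{O(s)}$, so the first phase has $N^{O(m)}$ leaves. Its depth is $O(m^2\log^2N)$.

**The second phase.** The current node determines $\Lambda$ and $z$. Put $v=u-\Psi z$. By (5), $O(\log N)$ outcomes suffice to find a power of two $r$ with $\|v\|\le r\le2\|v\|$. Thus $\omega\le r\le18\omega$. Define

$$\xi=v/r,\qquad c_\lambda=\langle\xi,\varphi_\lambda\rangle=\langle\xi,\psi_\lambda\rangle\quad(\lambda\notin\Lambda),$$

and set

$$\theta=\sqrt{\delta+\varepsilon},\qquad B=8/\sqrt\beta,\qquad\alpha=1/(4000B).$$

We learn the correlations $c_\lambda$ at two levels of precision. First, Lemma 5 estimates all of them to within $\alpha\varepsilon/(\theta\sqrt m)$, which is at most $\theta/\sqrt m$. This step has $N^{O(m\theta^2/\varepsilon^2)}$ outcomes.

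Call an index *heavy* if its estimate has magnitude at least $3\theta/\sqrt m$. Heavy indices have $|c_\lambda|\ge2\theta/\sqrt m$, and the others have $|c_\lambda|\le4\theta/\sqrt m$. If $k$ indices are heavy, then (3) gives

$$4\theta^2k/m\le\tfrac32+\delta k/m,$$

so $k\le m/\varepsilon$. Cut off any branch with more heavy indices than this.

Second, let $L$ consist of the heavy indices and the support of $z$. For each $\lambda\in L$, binary search determines $c_\lambda$ to within $\alpha\varepsilon/\sqrt m$. This step has $N^{O(m/\varepsilon)}$ outcomes. Denote the final vector of estimates by $\hat c$.

For every coefficient vector $h$,

$$\|u-\Psi(z+rh)\|^2=\|v\|^2+r^2F(h),\qquad F(h)=\|\Psi h\|^2-2\langle c,h\rangle.\tag{7}$$

Define $\hat F$ by replacing $c$ with $\hat c$. Let $\hat h$ minimize $\hat F$ over the compact set

$$\mathcal H=\{h:\ z+rh\text{ is }m'\text{-sparse},\ \ \|h\|\le B,\ \ \|h_{L^c}\|\le B\theta\}.$$

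The leaf determines $\hat F$ and $\mathcal H$, so $\hat h$ can be found in advance. Label the leaf with $\Lambda\cup\operatorname{supp}(z+r\hat h)$.

*Proof of Theorem 1(a).* We first show that $h^*=(\tilde b-z)/r$ belongs to $\mathcal H$. Since $\|\xi-\Psi h^*\|=\omega/r\le1$, we have $\|\Psi h^*\|\le2$. Then (2) gives $\|h^*\|\le2/\sqrt\beta$.

Outside $L$, the vector $h^*$ is supported on $J=\Lambda_{\rm opt}\setminus(\Lambda\cup L)$. The vector $\xi-\Psi h^*$ is a multiple of $e$, so it is orthogonal to $\psi_\lambda$ for each $\lambda\in J$. Consequently,

$$h^*_J=c_J-\big((\Psi^*\Psi-I)h^*\big)_J .$$

Apply (2) on the union of $\operatorname{supp}z$ and $\Lambda_{\rm opt}\setminus\Lambda$ to obtain

$$\|h^*_J\|\le4\theta+2\delta\|h^*\|\le B\theta.$$

Thus $h^*\in\mathcal H$.

Every $h\in\mathcal H$ has at most $2m$ nonzero entries, of which at most $m$ lie outside $L$. Therefore

$$|\langle\hat c-c,h\rangle|\le\frac{\alpha\varepsilon}{\sqrt m}\sqrt{2m}\,B+\frac{\alpha\varepsilon}{\theta\sqrt m}\sqrt m\,B\theta\le3\alpha\varepsilon B.$$

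It follows that $F(\hat h)\le F(h^*)+12\alpha\varepsilon B$. By (7),

$$\|u-\Psi(z+r\hat h)\|^2\le\omega^2+(18\omega)^2\cdot12\alpha\varepsilon B\le(1+\varepsilon)\omega^2.$$

Multiplying by $\|y\|^2$ shows that the label is a $(1+\varepsilon)$-optimal support.

There are $O(m)$ randomized calls, and each fails with probability at most $N^{-3}$. The tree has $N^{O(\chi)}$ leaves and depth $O(m^2\log^2N+m\varepsilon^{-2}\log N)$. Each test has the form (1) and costs $O(d)$ operations once the residual is known. The residual is recomputed $O(m)$ times, at a cost of $O(dm)$ each, from a stored orthonormal basis of $V_\Lambda$. □

### 2.4. General dictionaries

Without (2), a good approximation need not share any atom with the optimal one. We therefore use point location in both phases. Projection to low dimension as a source of crude estimates appears in [20], and point location for polyhedral distances to flats appears in [9]. Improving an answer relative to a nearby line is an idea from [8].

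*Proof of Theorem 2(a).* Let $\Gamma$ range over the supports of size $m$.

*A crude support.* Let $\Omega$ be a $2m\times d$ standard Gaussian matrix. For each $\Gamma$, choose orthonormal vectors $q_{\Gamma,1},\dots,q_{\Gamma,m}$ orthogonal to $\Omega V_\Gamma$, using only the restriction of $\Omega$ to $V_\Gamma$. Put

$$E_\Gamma=\max_i|\langle q_{\Gamma,i},\Omega x\rangle|.$$

The vector $\Omega Q_\Gamma x$ is independent of that restriction. Hence the $m$ inner products are independent centered Gaussians with standard deviation $\|Q_\Gamma x\|$.

For each $\Gamma$, the event $E_\Gamma<N^{-2}\|Q_\Gamma x\|$ has probability at most $N^{-2m}$. For a fixed optimal $\Gamma$, the event $E_\Gamma>N\sigma(x)$ has probability at most $m/N^2$. With probability at least $1-2/N$, then, every minimizer $\Lambda$ of $E_\Gamma$ satisfies

$$\|Q_\Lambda x\|\le N^3\sigma(x).\tag{8}$$

Apply Lemma 6 in $\mathbb R^{2m}$ to all sums and differences of two vectors $q_{\Gamma,i}$. On each leaf, the absolute inner products admit one weak ordering that is valid throughout the leaf. So the leaf determines a minimizer $\Lambda$. There are $N^{O(m^2)}$ leaves.

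*Reduction to a point set.* Write $x=a+y$ with $a\in V_\Lambda$ and $y=Q_\Lambda x$. If $y=0$, return $\Lambda$. Otherwise put $u=y/\|y\|$ and $\omega=\sigma(x)/\|y\|$. By (8), $N^{-3}\le\omega\le1$. Set $\eta=N^{-6}$.

Let $\ell_{\Gamma,i}(a)$ be the coordinates of $Q_\Gamma a$ in an orthonormal basis of $Q_\Gamma V_\Lambda$. There are at most $m$ of them. Apply Lemma 6 to the point $(a,\|y\|)\in V_\Lambda\times\mathbb R$ and the forms

$$\ell_{\Gamma,i}(a)-t\|y\|,\qquad t\in\eta\mathbb Z\cap[-3,3].$$

This again creates $N^{O(m^2)}$ outcomes.

For each $\Gamma$, the outcome may certify that a coordinate of $Q_\Gamma a/\|y\|$ has magnitude at least $3$. Then $\|Q_\Gamma x\|\ge2\|y\|$, so $\Gamma$ is not optimal and we discard it. Otherwise the outcome determines a vector $o_\Gamma\in Q_\Gamma V_\Lambda$ within $\eta\sqrt m$ of $Q_\Gamma a/\|y\|$, and

$$\left|\frac{\|Q_\Gamma x\|}{\|y\|}-\operatorname{dist}(u,V_\Gamma-o_\Gamma)\right|\le\eta\sqrt m.\tag{9}$$

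For each surviving $\Gamma$, take an $\eta$-net of the part of $V_\Gamma-o_\Gamma$ within distance $3$ of the origin. The union $\mathcal P$ of these nets has $N^{O(m)}$ points. Applying (9) to an optimal support shows that

$$p:=\operatorname{dist}(u,\mathcal P)\le\omega+2\eta\sqrt m.$$

*The final search.* Lemma 4 finds $q_0\in\mathcal P$ with $\|u-q_0\|\le8p+\eta$. With $O(\log N)$ further outcomes, we find $r>0$ such that

$$\|u-q_0\|\le r\le2\|u-q_0\|+\eta\le16p+3\eta.$$

The point of $\mathcal P$ nearest to $u$ lies within $2r$ of $q_0$. For all $q\in\mathcal P$ in that ball, Lemma 5 with precision $\eta'=\varepsilon/4096$ estimates

$$\|u-q\|^2-\|u-q_0\|^2=\|q-q_0\|^2-2\langle u-q_0,q-q_0\rangle$$

to within $4\eta'r^2$. This step has $N^{O(m/\varepsilon^2)}$ outcomes. The point $q$ with the least estimate satisfies

$$\|u-q\|^2\le p^2+8\eta'r^2\le(1+\varepsilon)p^2+\eta^2.$$

Return a support $\Gamma$ whose net contains $q$. By (9),

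$$\|Q_\Gamma x\|/\|y\|\le(1+\varepsilon/2)\omega+5\eta\sqrt m\le(1+\varepsilon)\omega.$$

The failure probability is $O(1/N)$. Multiplying the numbers of outcomes and adding the depths completes the proof. □

### 2.5. Lower bounds

We draw a random dictionary and build a signal from a few *planted* atoms. The main lemma shows that a small fast index is unlikely to shortlist even one of them.

Put $n=\lfloor N/4m\rfloor$. The hypotheses of the lower bounds ensure that $N$ is large, $m\le W$ and $n\ge N^{0.9}$. Every $o(1)$ term below tends to zero with $N$, uniformly in the other parameters.

Let $k\le m$, and let $\pi$ be a probability measure. Draw independent Poisson processes $Y_1,\dots,Y_k$ of intensity $n\pi$. Each point will index one atom. Choose the planted tuple uniformly from $Y_1\times\dots\times Y_k$. Given a tuple $y$, draw the signal from a distribution $K(y,\cdot)$ on a fixed finite set $\mathcal X\subset\mathbb R^d$.

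For $A\subset\mathcal X$ and $J\subset\{1,\dots,k\}$, define

$$\nu(A)=\mathbb E\,K(y,A),\qquad\nu_J(A)=\mathbb E\Big[\big(\mathbb E[K(y,A)\mid y_J]\big)^2\Big].$$

In these two expectations, $y$ has distribution $\pi^k$.

**Lemma 8 (Shortlists miss the planted atoms)** *Suppose that $\log|\mathcal X|\le W$ and that*

$$\nu_J(A)\le n^{|J|/2}\,\nu(A)^2\qquad\text{whenever }J\ne\emptyset\text{ and }\nu(A)\ge\frac1{Sn}.\tag{10}$$

*Then, with probability $1-o(1)$ over the processes, every fast index of size at most $S$ shortlists a planted atom with probability at most $1/10$.*

We use two facts about a Poisson process $Y$ with finite intensity measure $\Theta$ [21]. The *Mecke equation* states that

$$\mathbb E\sum f(y_1,\dots,y_i;Y)=\int\mathbb E\,f(y_1,\dots,y_i;Y+y_1+\dots+y_i)\,d\Theta^i$$

for nonnegative $f$, where the sum runs over ordered tuples of distinct points of $Y$. The *Harris inequality* states that two bounded decreasing functions of $Y$ are nonnegatively correlated. The first step below is Janson's lower-tail argument [22].

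*Proof.* Regard $Y=(Y_1,\dots,Y_k)$ as one process on a disjoint union. Fix $A$ with $\nu(A)\ge1/(Sn)$, and put

$$Z=Z_A(Y)=\sum_{y\in Y_1\times\dots\times Y_k}K(y,A),\qquad\mathbb EZ=n^k\nu(A).$$

Let $D_y$ be the increase in $Z$ when $y_j$ is added to $Y_j$ for every $j$. Both $Z$ and $D_y$ are increasing functions of $Y$. For $t\ge0$, the two facts give

$$\begin{aligned}\mathbb E[Ze^{-tZ}]&=n^k\int K(y,A)\,\mathbb E[e^{-tZ}e^{-tD_y}]\,d\pi^k(y)\\&\ge\mathbb E[e^{-tZ}]\;n^k\int K(y,A)\,(1-t\,\mathbb ED_y)\,d\pi^k(y)\\&=\mathbb E[e^{-tZ}]\,(\mathbb EZ-t\Delta).\end{aligned}$$

To evaluate $\Delta$, group the terms of $D_y$ by the set $J$ of added points they use. By (10),

$$\Delta=\sum_{J\ne\emptyset}n^{2k-|J|}\nu_J(A)\le\big((1+n^{-1/2})^k-1\big)(\mathbb EZ)^2\le\frac{2k}{\sqrt n}(\mathbb EZ)^2.$$

Integrating in $t$ yields $\log\mathbb Ee^{-tZ}\le-t\,\mathbb EZ+t^2\Delta/2$. With $\gamma=1/(40W)$, Markov's inequality then gives

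$$\Pr[Z\le(1-\gamma)\mathbb EZ]\le\exp\left(-\frac{\gamma^2\sqrt n}{4k}\right)\le\exp\big(-\Omega(N^{0.3})\big).\tag{11}$$

Next we allow points to be deleted. By the Mecke equation, the expected number of $i$-point subsets $L\subset Y$ with $Z_A(Y\setminus L)\le(1-\gamma)\mathbb EZ$ is $(kn)^i/i!$ times the probability in (11). These factors sum to at most $N^W$ over $i\le W$.

By Sauer's lemma, the tests cut out at most $(|\mathcal X|+1)^W$ subsets of $\mathcal X$. The signals reaching a leaf form an intersection of at most $W$ such subsets or their complements. There are thus $\exp(O(W^3))=\exp(O(N^{0.15}))$ possible leaf regions, and this family does not depend on $Y$.

A union bound now shows that, with probability $1-o(1)$,

$$Z_A(Y\setminus L)\ge(1-\gamma)n^k\nu(A)\tag{12}$$

for every possible leaf region with $\nu(A)\ge1/(Sn)$ and every $L\subset Y$ with $|L|\le W$. With probability $1-o(1)$, we also have $\big||Y_j|-n\big|\le n^{2/3}$ for all $j$.

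On these events, consider any permitted tree, with leaf regions $A$ and lists $L_A$. The regions to which (12) does not apply have total $\nu$-measure at most $1/n$. The probability that the list misses the entire planted tuple is therefore

$$\frac{\sum_AZ_A(Y\setminus L_A)}{\prod_j|Y_j|}\ge\frac{(1-\gamma)(1-1/n)}{(1+n^{-1/3})^k}\ge1-\frac1{20W}.$$

A union bound over the trees shows that the shortlist contains a planted atom with probability at most $1/20$. If the class of tests is random, average over it and apply Markov's inequality to obtain the bound $1/10$. □

For incoherent dictionaries we verify (10) by hypercontractivity, a tool also used in nearest-neighbor lower bounds [12]. The form we need [23] concerns standard Gaussian vectors $X,X'$ that are jointly Gaussian with cross-covariance $tI$, where $0\le t\le1$:

$$\Pr[X\in A,\ X'\in A]\le\Pr[X\in A]^{2/(1+t)}.\tag{13}$$

*Proof of Theorem 1(b).* Choose parameters

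$$(\mu,\kappa,\rho)=\begin{cases}(0,\ 0,\ 1)&\text{if }\varepsilon>10^{-3},\\[2pt]\big(\delta/2m,\ 1,\ 20\varepsilon/\sqrt{\delta+\varepsilon}\big)&\text{if }\varepsilon\le10^{-3}.\end{cases}$$

In both cases $0<\rho\le1$ and $m/\rho^2=\Theta(\chi)$. Let $\zeta$ be a small constant multiple of $\bar\varepsilon\delta/m$, and let $D$ be a large constant multiple of $\zeta^{-2}\log N$.

Take $k=m$, and let $\pi$ be the standard Gaussian measure on $\mathbb R^D$. Work in $\mathbb Re_0\oplus\mathbb R^D$. Each point $w$ of each process contributes the atom

$$\sqrt\mu\,e_0+\sqrt{1-\mu}\;w/\|w\|.$$

For a planted tuple $y$ and an independent standard Gaussian vector $G$, put

$$X=\frac\rho{\sqrt m}\sum_{j=1}^my_j+\sqrt{1-\rho^2}\,G,\qquad x^\circ=\kappa e_0+X/\sqrt D.$$

The signal $x$ is the point nearest to $x^\circ$ in a fixed $N^{-2}$-net $\mathcal X$ of the ball of radius two. We may take $\log|\mathcal X|=O(D\log N)\le W$.

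*Geometry.* With probability $1-o(1)$, there are between $N/10$ and $N$ atoms. With the same probability, the Gram matrix of all the vectors $w/\sqrt D$, together with $G/\sqrt D$, is entrywise within $\zeta$ of the identity. The coherence is then at most $\mu+O(\zeta)\le\delta/m$.

We may compute errors as though these vectors were orthonormal. Indeed, the squared error of a support is $\|x^\circ\|^2-c^*H^{-1}c$, where $H$ is its Gram matrix and $c$ is its vector of correlations with $x^\circ$. Here $\|H^{-1}\|\le2$ and $\|c\|=O(1)$. Each of $H$, $c$ and $\|x^\circ\|^2$ differs from its ideal value by $O(m\zeta)$ in norm. So the squared error changes by $O(m\zeta)$. Rounding to $\mathcal X$ changes the error by at most $N^{-2}$.

If $\varepsilon>10^{-3}$, then $x^\circ$ lies in the span of the planted atoms, so $\sigma(x)\le N^{-2}$. Any support without a planted atom has error at least $1/2$, which exceeds $(1+\varepsilon)\sigma(x)$.

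If $\varepsilon\le10^{-3}$, the ideal signal has squared norm $2$. A support without a planted atom captures energy at most

$$\frac{\delta/2}{1+(m-1)\mu},$$

whereas the planted support captures

$$\frac{\big(\sqrt{\delta/2}+\rho\sqrt{1-\mu}\big)^2}{1+(m-1)\mu}.$$

The difference is at least $\frac35(\rho\sqrt{2\delta}+\rho^2)\ge12\varepsilon$. For the last inequality, use the first term when $\delta\ge\varepsilon$ and the second otherwise. After the perturbations, the difference of squared errors is at least $11\varepsilon$, while the planted squared error is at most $3$.

In both cases, with probability $1-o(1)$, every $(1+\varepsilon)$-optimal support contains a planted atom.

*Size.* The quantity $\nu_J(A)$ is the probability that two signals sharing only $y_J$ both fall in $A$. Their Gaussian vectors have cross-covariance $tI$ with $t=\rho^2|J|/m$. Apply (13) to the preimage of $A$. For $\nu(A)\ge1/(Sn)$ we obtain

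$$\nu_J(A)\le\nu(A)^{2-2t}\le(Sn)^{2\rho^2|J|/m}\,\nu(A)^2.$$

Thus (10) holds with $S=n^{m/(4\rho^2)-1}$.

Fix a dictionary that has the stated cardinality and coherence, satisfies Lemma 8, and for which the geometric conclusion holds with conditional probability at least $0.9$. A fast index of size at most $S$ succeeds on the planted signal with probability at most $0.2$. It therefore cannot have ratio $1+\varepsilon$. If $m/\rho^2\ge8$, this proves the theorem.

If $m/\rho^2<8$, then $\chi=O(1)$. Any $m+1$ atoms are linearly independent, so the signal $\varphi_\lambda$ requires $\lambda$ on its shortlist. The index must therefore store at least $N/15$ atoms in expectation. Its size is at least $N/(15W^2)=N^{\Omega(1)}$. □

The quadratic exponent comes from encoding a linear congruence. As in the $k$-SUM reduction of [6], private coordinates force the coefficients.

*Proof of Theorem 2(b).* Theorem 1(b) with $\delta=1/4$ gives the exponent $\Omega(m+m/\varepsilon^2)$. It remains to obtain $\Omega(m^2)$ when $m\ge9$.

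Let $k=\lfloor m/3\rfloor$, and choose a prime $p$ with $N^{k+1}<p\le2N^{k+1}$. Let $\pi$ be uniform on $\{0,\dots,p-1\}$. In $\mathbb R^{m+1}$, with basis $e_0,\dots,e_m$, take the normalizations of the following vectors as atoms:

$$e_j+w\,e_0\qquad(1\le j\le k,\ \ w\in Y_j),$$

$$e_{k+l}-p\,n^{l-1}t\,e_0\qquad(1\le l\le m-k,\ \ t\in\{0,\dots,n-1\}).$$

With probability $1-o(1)$, there are at most $N$ atoms.

Given the planted tuple $y$, set $u_1=1$ and draw $u_2,\dots,u_k$ independently and uniformly from $\{1,\dots,p-1\}$. Write

$$\sum_{j=1}^ku_jy_j=u_0+pq,\qquad0\le u_0<p.$$

The signal is

$$x=\sum_{j=0}^ku_je_j+\sum_{j=k+1}^me_j.$$

There are at most $p^k$ possible signals, so $\log|\mathcal X|\le W$.

We have $0\le q<kp\le N^{k+2}\le n^{m-k}$. The base-$n$ digits of $q$ therefore select $m-k$ atoms of the second kind. Together with the planted atoms, they represent $x$ exactly. Hence $\sigma(x)=0$, and a successful shortlist must contain an exact representation.

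All the coordinates $e_1,\dots,e_m$ of $x$ are nonzero. An exact $m$-term representation must use one atom for each of them, with a forced coefficient. Its atoms of the first kind give a tuple $y'$ satisfying

$$\sum_ju_jy'_j\equiv u_0\pmod p.$$

A fixed tuple of unplanted points satisfies this congruence with probability $1/p$. Since $N^k/p<1/N$, with probability $1-o(1)$ every exact $m$-term representation contains a planted atom.

We now verify (10). If $J$ omits some coordinate, then $u_0$ is uniform given $y_J$ and $u_1,\dots,u_k$. In that case $\nu_J(A)=\nu(A)^2$.

Suppose that $J$ contains every coordinate. Two distinct choices of $(u_1,\dots,u_k)$ are linearly independent modulo $p$, because both begin with $1$. Their inner products with a uniform $y$ are therefore independent and uniform. Separating equal choices from distinct ones gives

$$\nu_J(A)\le\nu(A)^2+(p-1)^{1-k}\nu(A).$$

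Take $S=N^{k^2-2}$, so that $Sn\le(p-1)^{k-1}$. The right side is then at most $2\nu(A)^2$ whenever $\nu(A)\ge1/(Sn)$, and (10) holds.

As in the preceding proof, Lemma 8 yields a dictionary for which every fast index of ratio $1+\varepsilon$ has size greater than $N^{k^2-2}=N^{\Omega(m^2)}$. □

### 2.6. Implementation

The upper bounds count exact arithmetic operations and stored real numbers. Each node occupies $d\cdot\mathrm{poly}(m)$ numbers, and neither the storage nor the query time depends on the dynamic range of the signal. We have not charged for constructing the trees, in either the upper or the lower bounds. A leaf can also store the pseudoinverse of its atoms, so the coefficients cost only $O(dm)$ further operations.

The lower bound already applies to the first step of the implementation proposed in [1]. In the Gaussian example with $\rho=1$, the planted atoms have correlation about $m^{-1/2}$ with the signal. All other correlations are an arbitrarily small constant fraction of that. By Lemma 8, a fast index that merely shortlists one atom with half the largest correlation needs more than $n^{m/4-1}$ leaves. Within this model, the degree of the polynomial storage bound must grow linearly with $m$.

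The proofs also constrain general data structures that make few memory accesses.

**Corollary 9** *Under the hypotheses of Theorem 1(b), suppose that a randomized cell-probe structure returns a $(1+\varepsilon)$-optimal support with probability at least $2/3$, for every signal and every dictionary of coherence at most $\delta/m$. If it has $s\ge2$ cells of at most $N^{1/100}$ bits and makes $t$ probes, then*

$$s^t(N+1)\ge N^{\Omega(\chi)}.$$

*Under the hypotheses of Theorem 2(b), the same holds for arbitrary dictionaries, with $\chi'$ in place of $\chi$.*

*Proof.* We may assume that $t\log_2s\le N^{1/100}$, since otherwise the bound is immediate. Fix the query algorithm's coins. For each possible sequence of words already read, regard each bit of the next address as a test on the signal. Do the same for each bit of each output index. These tests are independent of the dictionary, and there are $2^{O(N^{1/50})}$ of them. Their VC dimension is therefore at most $W$.

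For each $j\le m$, form a tree that follows the $t$ addresses and then determines the $j$th output atom, if there is one. It has at most $s^t(N+1)$ leaves. These $m$ trees form a fast index of ratio $1+\varepsilon$. □

With storage bounded by a fixed polynomial in $N$, it follows that $\Omega(\chi)$ probes are necessary over quasi-incoherent dictionaries, and $\Omega(m^2+m/\varepsilon^2)$ over arbitrary ones. Our results do not exclude an unrestricted data structure that combines such storage with a larger, but still polylogarithmic, number of adaptive probes.

## 3. REFERENCES

[1] J. A. Tropp, A. C. Gilbert, S. Muthukrishnan, and M. J. Strauss, "Improved sparse approximation over quasi-incoherent dictionaries," in *Proc. IEEE ICIP*, 2003.

[2] G. Davis, S. Mallat, and M. Avellaneda, "Adaptive greedy approximations," *Constr. Approx.*, vol. 13, pp. 57–98, 1997.

[3] A. C. Gilbert, S. Muthukrishnan, and M. J. Strauss, "Approximation of functions over redundant dictionaries using coherence," in *Proc. SODA*, 2003.

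[4] E. Kushilevitz, R. Ostrovsky, and Y. Rabani, "Efficient search for approximate nearest neighbor in high dimensional spaces," *SIAM J. Comput.*, vol. 30, 2000.

[5] S. Har-Peled, P. Indyk, and R. Motwani, "Approximate nearest neighbor: Towards removing the curse of dimensionality," *Theory of Computing*, vol. 8, 2012.

[6] S. Har-Peled, P. Indyk, and S. Mahabadi, "Approximate sparse linear regression," in *Proc. ICALP*, 2018. arXiv:1609.08739.

[7] A. Magen, "Dimensionality reductions that preserve volumes and distance to affine spaces, and their algorithmic applications," in *Proc. RANDOM*, 2002.

[8] S. Mahabadi, "Approximate nearest line search in high dimensions," in *Proc. SODA*, 2015.

[9] P. K. Agarwal, N. Rubin, and M. Sharir, "Approximate nearest neighbor search amid higher-dimensional flats," in *Proc. ESA*, 2017.

[10] A. Andoni, P. Indyk, and M. Pătraşcu, "On the optimality of the dimensionality reduction method," in *Proc. FOCS*, 2006.

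[11] A. Andoni, D. Croitoru, and M. Pătraşcu, "Hardness of nearest neighbor under L-infinity," in *Proc. FOCS*, 2008.

[12] R. Panigrahy, K. Talwar, and U. Wieder, "Lower bounds on near neighbor search via metric expansion," in *Proc. FOCS*, 2010.

[13] A. C. Gilbert, Y. Li, E. Porat, and M. J. Strauss, "Approximate sparse recovery: Optimizing time and measurements," in *Proc. STOC*, 2010. arXiv:0912.0229.

[14] E. Price and D. P. Woodruff, "$(1+\varepsilon)$-approximate sparse recovery," in *Proc. FOCS*, 2011.

[15] S. Har-Peled, "A replacement for Voronoi diagrams of near linear size," in *Proc. FOCS*, 2001.

[16] M. Charikar, "Similarity estimation techniques from rounding algorithms," in *Proc. STOC*, 2002.

[17] S. Meiser, "Point location in arrangements of hyperplanes," *Inform. and Comput.*, vol. 106, 1993.

[18] E. Ezra, S. Har-Peled, H. Kaplan, and M. Sharir, "Decomposing arrangements of hyperplanes: VC-dimension, combinatorial dimension, and point location," arXiv:1712.02913, 2017.

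[19] D. Haussler and E. Welzl, "$\varepsilon$-nets and simplex range queries," *Discrete Comput. Geom.*, vol. 2, 1987.

[20] W. Mulzer, H. L. Nguyễn, P. Seiferth, and Y. Stein, "Approximate $k$-flat nearest neighbor search," in *Proc. STOC*, 2015.

[21] G. Last and M. Penrose, *Lectures on the Poisson Process*, Cambridge University Press, 2017.

[22] S. Janson, "Poisson approximation for large deviations," *Random Structures Algorithms*, vol. 1, 1990.

[23] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.
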